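# A Nearly Optimal Spectral Gap for Pairwise Permutation Samplers Under Monotone Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional permutation test (CPT) reassigns observed values to observations according to a non-uniform law on permutations, which is sampled by random pairwise swaps. We prove that, for every model with monotone likelihood ratio, the relaxation time of this sampler is $O(n^2\log n)$ swaps, or $O(n\log n)$ parallel rounds. The bound holds for every data set, does not depend on the size of the weights, and is optimal up to the logarithm. It yields a power guarantee for the implemented CPT under arbitrary alternatives. For zero-one weights, it lowers the mixing bound for the switch chain on monotone graphs from $O(n^7\log n)$ to $O(n^3\log^2 n)$.

## 1 Introduction

Many finite-sample guarantees in machine learning are obtained by conditioning on the unordered sample. For exchangeable data, all orderings are then equally likely. For independent observations with different laws, the probability of an ordering is proportional to a product of likelihoods. Such *weighted permutations* underlie the CPT for conditional independence [1], weighted conformal prediction [2], and independence tests for truncated or biased samples [3, 4].

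The difficulty is computational. The normalizing constant is a permanent, and evaluating it is #P-hard even for monotone zero-one weights [5]. Practical methods therefore run a Markov chain that exchanges two values at a time. The CPT remains valid however briefly this chain is run [1], but its *power* depends on convergence. Convergence is thus needed for data that violate the null model.

Without structure, swaps can be exponentially slow [8, 9]. Diaconis, Graham and Holmes [3] raised the question of their speed under order restrictions. For monotone zero-one weights, Dyer, Jerrum and Müller [7] proved a mixing time of $O(n^7\log n)$, far above the order $n^2\log n$ suggested in this literature. We know of no published polynomial bound that covers all models with monotone likelihood ratio.

In this paper, we determine the worst-case relaxation time for this class up to one logarithm. The main idea is to read the absolute increments of a function as a *flow* between the points of a permutation. The squared generator dominates the squared divergence of this flow, and local estimates then recover the flow from its divergence.

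**Contributions.** (i) We bound the relaxation times of the single-swap and parallel samplers uniformly over all models with monotone likelihood ratio and all data sets, within a factor $\log n$ of optimal. (ii) We deduce mixing bounds from any starting point, improving the bound of [7] by a factor $n^4/\log n$. (iii) We bound the number of rounds after which the implemented CPT matches the power of the ideal test.

## 2 Problem setup

**Data and goal.** We observe $(X_i,Y_i,Z_i)$ for $i=1,\dots,n$, with $n\ge2$ and $X_i\in\mathbb R$. The model for $X$ given $Z=z$ has density $p_{\lambda(z)}$, where $\lambda(z)\in\mathbb R$. Sort the parameters $\lambda(Z_i)$ and the values $X_j$ separately, and set $A_{ij}:=p_{\lambda_{(i)}}(X_{(j)})$. Under the null hypothesis $X\perp Y\mid Z$, given all $Y_i$, all $Z_i$ and the unordered $X_j$, the assignment of values to observations has law
$$
\mu(\sigma)\propto w(\sigma):=\prod_{i=1}^n A_{i\sigma(i)}.
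$$
Our goal is to sample from $\mu$. The matrix $A$ is treated as fixed, and we assume that $\Omega:=\{\sigma:w(\sigma)>0\}$ is nonempty.

**Definition 1 (Total positivity).** A nonnegative matrix $A$ is *TP2* if $A_{ij'}A_{i'j}\le A_{ij}A_{i'j'}$ whenever $i<i'$ and $j<j'$.

A family with monotone likelihood ratio gives a TP2 matrix for every data set. This includes one-parameter natural exponential families and log-concave location families. Other examples are the Gibbs weights $A_{ij}=e^{-\beta c_{ij}}$ of a Monge cost, for any $\beta\ge0$, and *monotone graphs*, where $A_{ij}=\mathbb 1\{l_i\le j\le r_i\}$ with $l_i$ and $r_i$ nondecreasing.

**Pairwise samplers.** For a pair $e$ of rows, let $\sigma^e$ be $\sigma$ with the values in these rows exchanged. *Updating* $e$ means moving to $\sigma^e$ with probability $w(\sigma^e)/(w(\sigma)+w(\sigma^e))$.

- The *single-swap sampler* $P_1$ updates one uniformly random pair. For zero-one weights, it is the lazy switch chain.
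- One round of the *parallel sampler* $P_\parallel$ updates $\lfloor n/2\rfloor$ uniformly random disjoint pairs [1, Algorithm 1].

Both kernels are averages of orthogonal projections in $L^2(\mu)$, so they are reversible and positive semidefinite. The *relaxation time* $t_{\rm rel}(P)$ is the smallest $t\ge 0$ such that $\operatorname{Var}_\mu f\le t\,\langle f,(I-P)f\rangle$ for all $f$.

## 3 Relaxation under monotone likelihood ratios

This section shows that total positivity alone controls both samplers. Throughout, $C$ denotes a universal constant.

**Theorem 1 (Relaxation for all TP2 weights).** *Let $A$ be an $n\times n$ TP2 matrix with $\Omega\neq\emptyset$.*

*(i) Single swaps.* $t_{\rm rel}(P_1)\le Cn^2\log n$.

*(ii) Parallel rounds.* $t_{\rm rel}(P_\parallel)\le Cn\log n$.

*(iii) Sharpness. For every $n$, some such matrix has $t_{\rm rel}(P_1)=\binom n2$ and $t_{\rm rel}(P_\parallel)\ge n-1$.*

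The proof has two parts. Appendix B bounds the squared generator from below by a sum of nonnegative terms. This reduces to an inequality for $3\times3$ matrices that is affine in each of four cross-ratios, so only extreme cases need to be checked. Appendices C and D show that these terms control the Dirichlet form.

**Remark 1 (The order assumption cannot be dropped).** The $3\times3$ matrix with zero diagonal and ones elsewhere supports two permutations, and no swap connects them. Small positive perturbations of it have arbitrarily large relaxation times.

## 4 Mixing and power of the conditional permutation test

The *ideal* CPT compares the observed assignment $\sigma_0$ with $M$ independent draws from $\mu$. The *implemented* CPT [1] uses the construction of Besag and Clifford [17]. It runs $P_\parallel$ for $T$ rounds from $\sigma_0$ to reach a hub, and then makes $M$ independent runs of $T$ rounds from the hub. Define $\Phi(\sigma_0):=\log\big(w(\mathrm{id})/w(\sigma_0)\big)$, which is computable from the data.

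**Theorem 2 (Mixing and power).** *Let $A$ be TP2, $\sigma_0\in\Omega$ and $\varepsilon\in(0,1)$.*

*(a) (Mixing). The sampler $P_1$ started at $\sigma_0$ is within $\varepsilon$ of $\mu$ in total variation after*
$$
Cn^2\log n\,\big(n\log n+\Phi(\sigma_0)+\log(1/\varepsilon)\big)
$$
*steps. For $P_\parallel$, the factor $n^2$ is replaced by $n$.*

*(b) (Power). If $T\ge Cn\log n\,\big(n\log n+\Phi(\sigma_0)+\log(M/\varepsilon)\big)$, then the joint law of the $M$ copies is within $\varepsilon$ of $\mu^{\otimes M}$ in total variation. Hence, given the data, the rejection probabilities of the implemented and ideal tests differ by at most $\varepsilon$, for every test statistic.*

**Remark 2 (Size of the starting term).** On a monotone graph, $\Phi=0$, so the switch chain mixes in $O(n^3\log^2n)$ steps from every start. For the model $X\mid Z\sim\mathcal N(\lambda(Z),1)$, we have $\Phi(\sigma_0)\le\frac12\sum_i(X_i-\lambda(Z_i))^2$. This is $O_P(n)$ under any alternative whose residuals have bounded second moments, even if the model is misspecified.

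## 5 Conclusion

Under monotone likelihood ratios, the worst-case relaxation time of pairwise swapping lies between the orders $n^2$ and $n^2\log n$. The guarantee requires no bound on the likelihood ratios and no assumption on how the data were generated.

**Limitations.** We do not know whether the logarithm in Theorem 1 is necessary. Passing from relaxation to total variation costs a further factor $n\log n$, so we do not prove an $O(n^2\log n)$ mixing time for monotone graphs. Models with multivariate $X$ are covered only when their likelihood matrix is TP2 in some ordering.

## Appendix overview

Appendix A reviews earlier work. Appendix B fixes notation and bounds the squared generator from below. Appendix C proves four local estimates, and Appendix D combines them to prove the theorems.

## A Related work

The closest result is that of Dyer, Jerrum and Müller [7], who analyze monotone zero-one weights by canonical paths. Hanlon [10] found the spectrum for one-sided restrictions. Matthews [8] and Blumberg [9] gave slowly mixing examples with non-monotone interval restrictions.

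For real weights, Berrett et al. [1] prove stationarity of the parallel sampler and validity of the test, without a convergence rate. Other algorithms have polynomial guarantees. These include the annealing method for arbitrary matrices [6] and hit-and-run for the $L^1$ and $L^2$ Mallows models [11].

Expanding a squared generator into disjoint and overlapping moves is the method of Knabe [12] and Caputo [13]; see also the Bochner identities of [14]. The usual three-particle criterion fails here, already for the tridiagonal matrix of ones. We repair it by subtracting a squared divergence. The form of this term is borrowed from the combinatorial Hodge Laplacian [15], and we apply it to absolute increments, as in Kato's inequality.

## B A lower bound on the squared generator

We write $\lesssim$ for inequality up to a universal constant. Expectations and norms refer to $\mu$. Fix $f:\Omega\to\mathbb R$ and extend it arbitrarily to all permutations.

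**Points and pairs.** Identify $\sigma$ with its set of *points* $(i,\sigma(i))$, and a pair of rows with the two points in those rows. Write $\alpha\prec\beta$ if both coordinates of $\alpha$ are smaller than those of $\beta$. A pair of points is *rising* if they are comparable, and *inverted* otherwise.

For a rising pair $e$, let $q_e:=w(\sigma^e)/w(\sigma)$. This depends only on the two points, and TP2 gives $q_e\le1$. In particular, sorting an inverted pair never decreases $w$. Set $q_e:=0$ for inverted pairs. We write $q_{\alpha\beta}$ for $q_{\{\alpha,\beta\}}$, and likewise for other quantities.

Reversing both coordinate orders preserves TP2, and so does transposition. "By symmetry" refers to these two operations.

**Generator.** Let $\nabla_ef(\sigma):=f(\sigma^e)-f(\sigma)$ and $u_e:=|\nabla_ef|$. Swap a rising pair at *rate* $q_e$ and an inverted pair at rate $1$. Let $L_ef$ be $-\nabla_ef$ times this rate, and let $L:=\sum_eL_e$. This chain is reversible, and it is irreducible because every state can be sorted. Put
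$$
\mathcal E:=\langle f,Lf\rangle=\mathbb E\sum_eq_eu_e^2,\qquad \mathcal S:=\|Lf\|^2.
$$
Our aim is to prove $\mathcal E\lesssim\mathcal S\log n$.

For a function $\varphi_e(\sigma)$ defined on rising pairs, set $\varphi_e^*(\sigma):=-q_e\varphi_e(\sigma)$ if $e$ is rising, and $\varphi_e^*(\sigma):=\varphi_e(\sigma^e)$ otherwise. For any $g$ and disjoint row pairs $e,e'$,
$$
\mathbb E[g\,\varphi_e^*]=\mathbb E[q_e\varphi_e\nabla_eg],\qquad
\mathbb E[\varphi_e^*\varphi_{e'}^*]=\mathbb E[q_eq_{e'}\,\nabla_{e'}\varphi_e\,\nabla_e\varphi_{e'}].\tag{1}
$$
These follow by summing over the two states related by $e$, or over the four states related by $e,e'$, which have relative weights $1,q_e,q_{e'},q_eq_{e'}$. If $\varphi_e=\nabla_ef$, then $\varphi_e^*=L_ef$.

For a point $\tau\in\sigma$, define its inflow, outflow, divergence and degree by
$$
I_\tau:=\sum_{\gamma\prec\tau}q_{\gamma\tau}u_{\gamma\tau},\quad
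O_\tau:=\sum_{\gamma\succ\tau}q_{\gamma\tau}u_{\gamma\tau},\quad
D_\tau:=I_\tau-O_\tau,\quad
\nu_\tau:=1+\sum_{\gamma\neq\tau} q_{\gamma\tau}.
$$
A swap not involving $\tau$ changes $\nu_\tau$ by at most $2$. Let $H:=\sum q_eq_{e'}(\nabla_e\nabla_{e'}f)^2$, summed over ordered disjoint $e,e'$.

**Blocks.** A *block* consists of six permutations that agree outside three rows, at least one of which lies in $\Omega$. Relabel its rows and columns as $1,2,3$, and let
$$
a=\frac{A_{12}A_{21}}{A_{11}A_{22}},\quad
b=\frac{A_{13}A_{22}}{A_{12}A_{23}},\quad
c=\frac{A_{31}A_{22}}{A_{21}A_{32}},\quad
d=\frac{A_{23}A_{32}}{A_{22}A_{33}}.
$$
If $ad=0$, then at most two states of the block lie in $\Omega$, and the block contributes no cross terms below. We discard such blocks. Otherwise $a,b,c,d\in[0,1]$, and the states are as follows, where $\mu_0$ is the mass of state $123$.

| state | 123 | 213 | 132 | 231 | 312 | 321 |
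|---|---|---|---|---|---|---|
| mass divided by $\mu_0$ | $1$ | $a$ | $d$ | $acd$ | $abd$ | $abcd$ |
| value of $f$ | $f_0$ | $f_1$ | $f_2$ | $f_3$ | $f_4$ | $f_5$ |

The nine increments are $x=f_1-f_0$, $y=f_2-f_0$, $z=f_5-f_0$ and, for $k=3,4$,
$$
x_k=f_k-f_2,\qquad y_k=f_k-f_1,\qquad t_k=f_5-f_k.
$$
Set $\xi_k:=x_k-x=y_k-y$ for $k=3,4$, and $\xi_0:=|z|-|x|-|y|$. Finally, define
$$
h:=b(1-c)+c(1-b),\qquad
J:=\mu_0ad\,\big[c\,\xi_3^2+b\,\xi_4^2+bc\,(\xi_0^2+t_3^2+t_4^2)\big].
$$

**Proposition 1 (Lower bound on the squared generator).**
$$
\mathbb E\Big[\sum_eq_e(1-q_e)u_e^2+\sum_\tau D_\tau^2+H\Big]+\sum_{\rm blocks}\big(J+\mu_0ad\,h|xy|\big)\lesssim\mathcal S.
$$

*Proof.* Expand $\|\sum_eL_ef\|^2$. The diagonal terms give $\mathbb E\sum_e(q_e+q_e^2)u_e^2$, and the disjoint terms give $\mathbb EH$ by (1). The diagonal terms of $\sum_\tau D_\tau^2$ give $2\sum_eq_e^2u_e^2$. In both expansions, each remaining term involves two overlapping pairs and belongs to one block. Hence
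$$
\mathcal S=\mathbb E\Big[\sum_eq_e(1-q_e)u_e^2+\sum_\tau D_\tau^2+H\Big]+2\sum_{\rm blocks}\mu_0ad\,(K-R),
$$
where the cross terms of $(Lf)^2$ and of $\sum_\tau D_\tau^2$ give, respectively,
$$
\begin{aligned}
K={}&xy+c(x_3y_3-xy_3-yx_3)+b(x_4y_4-xy_4-yx_4)\\
&+bc\big[a(xz+x_3x_4)+d(yz+y_3y_4)\big]\\
&+bc\big[z(t_3+t_4)+t_3t_4-t_3(x_3+y_3)-t_4(x_4+y_4)\big],\\
R={}&-|xy|+bc\big[a(|xz|+|x_3x_4|)+d(|yz|+|y_3y_4|)\big].
\end{aligned}
$$
The difference $K-R$ is nonincreasing in $a$ and $d$, and affine in each of $b$ and $c$. Writing $F(b,c)$ for its value at $a=d=1$, we obtain
$$
K-R\ge(1-b)(1-c)F(0,0)+(1-b)c\,F(0,1)+b(1-c)F(1,0)+bc\,F(1,1).
$$
Directly, $F(0,0)=xy+|xy|\ge0$, $F(0,1)=\xi_3^2+|xy|$ and $F(1,0)=\xi_4^2+|xy|$.

At $a=b=c=d=1$, the block is the graph $K_{3,3}$. Its Laplacian $\Delta$ has eigenvalues $0,3,3,3,3,6$, and the top eigenvector is the sign of the permutation. Let $G$ be the sum of the nine squared increments, and let $\omega:=f_0+f_3+f_4-f_1-f_2-f_5$. In the unweighted norm, $\|\Delta f\|^2=3G+3\omega^2$, so $2K=\|\Delta f\|^2-2G=G+3\omega^2$. Therefore
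$$
2F(1,1)=\xi_0^2+(|x_3|-|x_4|)^2+(|y_3|-|y_4|)^2+t_3^2+t_4^2+3\omega^2.
$$
Since $\xi_3=\omega+t_4$ and $\xi_4=\omega+t_3$, we also have $\xi_3^2+\xi_4^2\lesssim F(1,1)$. Combining the four values proves the claim. ∎

## C Local estimates

Call a rising pair $e=\{\alpha,\tau\}$ *strong* if $q_e\ge3/4$. Let $\ell(e)$ be the sum of the row distance and the column distance between its points. A strong pair is *short* if $\ell(e)\le64(\nu_\alpha+\nu_\tau)$, and *long* otherwise.

### C.1 Changes of the divergence under a swap

Write $D_\tau=\sum_{\gamma\ne\tau}g_\gamma$, where $g_\gamma=\pm q_{\gamma\tau}u_{\gamma\tau}$. For a rising pair $e\not\ni\tau$ with $q_e>0$, let $W_{\tau,e}(\sigma)$ be the sum of $g_\gamma(\sigma^e)$ over the two new points, minus the sum of $g_\gamma(\sigma)$ over the two old points. Let $H_\tau$ be the part of $H$ whose first pair contains $\tau$, so that $\sum_\tau H_\tau=2H$.

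For $\gamma\notin e$, we have $|\nabla_eg_\gamma|\le q_{\gamma\tau}|\nabla_e\nabla_{\gamma\tau}f|$. Cauchy–Schwarz gives
$$
\sum_{e\not\ni\tau}q_e(\nabla_eD_\tau-W_{\tau,e})^2\le\nu_\tau H_\tau.\tag{2}
$$

Fix a matrix position $\tau$ and a scale $s\ge1$, and write $\mathbb E_\tau[\,\cdot\,]:=\mathbb E[\,\cdot\,\mathbb 1\{\tau\in\sigma\}]$. For rising $e\not\ni\tau$, choose a cutoff $\chi_e(\sigma)\in[0,1]$ and a weight $\theta_e\in[0,1]$, the latter depending only on the two points of $e$.

Call the swap between $\sigma$ and $\sigma^e$ *active*, in both directions, if $q_e\theta_e\chi_e(\sigma)>0$. Its *weighted rate* in either direction is $\theta_e$ times its rate. Let $\Omega'$ be the set of states at which some swap is active.

**Lemma 1 (Local changes of the divergence).** *Assume the following.*

- **A1** *On $\Omega'$, $\nu_\tau\lesssim s$.*
- **A2** *If $e'$ is disjoint from $e$ and $\tau$, then $|\nabla_{e'}\chi_e|\lesssim1/s$.*
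- **A3** *At each state, the active swaps have total weighted rate $O(s^2)$, and those containing a given point have total weighted rate $O(s)$.*

*Then*
$$
Q:=\frac1s\,\mathbb E_\tau\sum_eq_e\theta_e\chi_e^2W_{\tau,e}^2\ \lesssim\ B:=\mathbb E_\tau\big[(D_\tau^2+H_\tau)\mathbb 1_{\Omega'}\big].
$$

*Proof.* Write $W_e:=W_{\tau,e}$, $\varphi_e:=\theta_e\chi_e^2W_e/s$ and $\psi:=\sum_e\varphi_e^*$. The function $\psi$ vanishes outside $\Omega'$. By (1), (2), A1 and Cauchy–Schwarz,
$$
Q=\mathbb E_\tau[D_\tau\psi]-\mathbb E_\tau\sum_eq_e\varphi_e(\nabla_eD_\tau-W_e)\lesssim\sqrt{B\,\mathbb E_\tau\psi^2}+\sqrt{BQ}.
$$
It therefore suffices to show that $\mathbb E_\tau\psi^2\lesssim Q+B$.

The equal and overlapping terms of $\psi^2$ sum to at most $\sum_i(\sum_{e\ni i}\varphi_e^*)^2$, where $i$ runs over rows. By Cauchy–Schwarz, A3 and reversibility, this has expectation $O(Q)$.

For the disjoint terms, apply (1). The factor $\nabla_e\varphi_{e'}$ vanishes unless $e'$ is active at $\sigma$ or at $\sigma^e$. Let $\mathbb 1_{e,e'}$ indicate this event. By the arithmetic–geometric mean inequality and symmetry in $e,e'$, the disjoint terms are at most
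$$
s^{-2}\,\mathbb E_\tau\sum_{e,e'}q_eq_{e'}\theta_e\theta_{e'}\mathbb 1_{e,e'}\big(\nabla_{e'}(\chi_e^2W_e)\big)^2.
$$
With a tilde denoting evaluation at $\sigma^{e'}$,
$$
\nabla_{e'}(\chi_e^2W_e)=\chi_e\tilde\chi_e\,\nabla_{e'}W_e+(\nabla_{e'}\chi_e)(\chi_eW_e+\tilde\chi_e\tilde W_e).
$$

The first summand vanishes unless $e$ is active at $\sigma$. It contains four terms $\nabla_{e'}g_\gamma$, two at $\sigma$ and two at $\sigma^e$. For the latter two, change variables using $\mu(\sigma)q_e=\mu(\sigma^e)$. In each case, the sum over active $e\ni\gamma$ gives a factor $O(s)$ by A3, and the sum over $\gamma,e'$ is at most $H_\tau$. The contribution is $O(B/s)$.

In the second summand, A2 supplies a factor $O(s^{-2})$ after squaring. For the term $\chi_eW_e$, sum over $e'$ using A3 at $\sigma$ and $\sigma^e$, which gives $O(s^2)$. For the term $\tilde\chi_e\tilde W_e$, first change variables to $\sigma^{e'}$ and then do the same. The contribution is $O(s^{-4}\cdot s^2\cdot sQ)=O(Q/s)$. ∎

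We apply the lemma twice, with $\zeta(t):=\min\{1,(2-t)_+\}$ and $s=1,2,4,\dots$ up to $4n$.

**First application.** Call $\gamma$ *near* if $\{\gamma,\tau\}$ is strong and $\ell(\{\gamma,\tau\})\le64s$. Take $\theta_e=1$. Let $\chi_e$ be the maximum of $\zeta((\nu_\gamma+\nu_\tau)/s)$ over near $\gamma\in e$, or $0$ if there is none. Then A1 and A2 hold.

For A3, note that a state has $O(s)$ near points, and every active rising pair contains a near point of degree at most $2s$. An active inverted pair creates a near point, which takes its row from one member of the pair and its column from the other. Both members are therefore among the $O(s)$ points whose row or column is within $64s$ of that of $\tau$. This proves A3.

If $\{\alpha,\tau\}$ is short and $s/2<\nu_\alpha+\nu_\tau\le s$, then $\chi_{\alpha\delta}=1$ for all rising pairs $\{\alpha,\delta\}$ with $\delta\neq\tau$. Summing over $\tau$ and the $O(\log n)$ scales, and using Proposition 1, gives
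$$
\mathbb E\sum_{e=\{\alpha,\tau\}\text{ short}}\frac1{\nu_\alpha+\nu_\tau}\sum_{\delta\notin e}\big(q_{\alpha\delta}W_{\tau,\alpha\delta}^2+q_{\tau\delta}W_{\alpha,\tau\delta}^2\big)\lesssim\mathcal S\log n.\tag{3}
$$

**Second application.** Suppose $\gamma\prec\delta\prec\tau$ and $q_{\gamma\tau}>0$. Let $\gamma',\delta'$ be the points created by swapping $\gamma,\delta$. The block table gives
$$
q_{\gamma\tau}q_{\delta\tau}=q_{\gamma\delta}\,q_{\gamma'\tau}q_{\delta'\tau},\tag{4}
$$
since both sides equal $abcd^2$. Take $\theta_{\gamma\delta}:=q_{\gamma'\tau}q_{\delta'\tau}$ for these pairs, and $\theta_e:=0$ otherwise. Take $\chi_e:=\zeta(\nu_\tau/s)(1-\zeta(4\nu_\tau/s))$, which equals $1$ when $s/2\le\nu_\tau\le s$.

By (4), the weighted rate in either direction is the product of $q_{\cdot\tau}$ over the two current points. On $\Omega'$, we have $s/4-2\le\nu_\tau\le2s+2$. Thus A1–A3 hold, and each state belongs to $\Omega'$ at only $O(1)$ scales. Summation gives
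$$
\mathbb E\sum_\tau\frac1{\nu_\tau}\sum_{\gamma\prec\delta\prec\tau}q_{\gamma\tau}q_{\delta\tau}W_{\tau,\gamma\delta}^2\lesssim\mathcal S.\tag{5}
$$

### C.2 Recovering an increment from a third point

In state $123$ of a block, name the points $1\prec2\prec3$. Whenever the respective swaps have positive rate,
$$
W_{3,12}=cd|y_3|+bd|y_4|-d|y|-abcd|z|,\qquad W_{2,13}=d|y|-a|x|.
$$
Consequently,
$$
W_{3,12}=-dU+\rho,\qquad U:=(1-b-c+abc)|y|+abc|x|,\tag{6}
$$
where $|\rho|\le d(c|\xi_3|+b|\xi_4|+bc|\xi_0|)$. In particular, $\mu_0a\rho^2\le3J$.

For a strong pair $e=\{\alpha\prec\tau\}$, call a third point $\delta$ *outer* if $\delta\prec\alpha$ or $\tau\prec\delta$, and *central* if $\alpha\prec\delta\prec\tau$. Call it a *side point* if it is inverted with exactly one of $\alpha,\tau$. If $\delta$ is outer and the block of $\alpha,\tau,\delta$ is not discarded, let $h(e,\delta)$ be the value of $h$ in that block. Otherwise set $h(e,\delta):=0$.

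**Lemma 2 (Three-point estimate).**
$$
\mathbb E\sum_{e=\{\alpha,\tau\}\text{ short}}\frac{u_e^2}{\nu_\alpha+\nu_\tau}\sum_{\delta\notin e}(q_{\alpha\delta}+q_{\tau\delta})\big(1-h(e,\delta)\big)^2\lesssim\mathcal S\log n.
$$

*Proof.* Consider a term with $q_{\alpha\delta}+q_{\tau\delta}>0$. Its block is not discarded. We show that
$$
(q_{\alpha\delta}+q_{\tau\delta})(1-h(e,\delta))^2u_e^2\lesssim\Gamma,\tag{7}
$$
where
$$
\Gamma:=q_{\alpha\delta}W_{\tau,\alpha\delta}^2+q_{\tau\delta}W_{\alpha,\tau\delta}^2+\frac J{\mu(\sigma)}+\sum_{\gamma\in e}q_{\gamma\delta}(1-q_{\gamma\delta})u_{\gamma\delta}^2.
$$
This suffices by (3) and Proposition 1, because each block occurs at most nine times and a point $\gamma$ belongs to at most $4\nu_\gamma/3$ strong pairs.

*Outer point.* By symmetry, let $(\delta,\alpha,\tau)=(1,2,3)$. Then $d\ge3/4$, $u_e=|y|$ and $q_{\alpha\delta}+q_{\tau\delta}\le2a$. Put $U':=bc(d|y|-a|x|)$. The formulas for $W$ give $aU^2+aU'^2\lesssim\Gamma$. Since $1-h=(1-b)(1-c)+bc$,
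$$
U+U'=\big[1-h-(2-a-d)bc\big]\,|y|.
$$
If $a\ge1/2$, the bracket is at least $(1-h)/4$, which gives (7). If $a<1/2$, the last term of $\Gamma$ gives $ax^2\lesssim\Gamma$. The bound on $U'$ then gives $a(bc\,y)^2\lesssim\Gamma$, and the display again yields (7).

*Central point.* Now $(\alpha,\delta,\tau)=(1,2,3)$, $u_e=|z|$ and $abcd\ge3/4$. Let $U'':=(1-b-c+dbc)|x|+dbc|y|$. Equation (6) and its mirror image give $U^2+U''^2\lesssim\Gamma$. Moreover,
$$
U+U''=\big[(1-b)(1-c)+(a+d-1)bc\big](|x|+|y|)\ge\tfrac38(|x|+|y|).
$$
Since $|z|=|x|+|y|+\xi_0$, we obtain (7).

*Side point.* By symmetry, the state is $213$ with $\alpha=(1,2)$, $\delta=(2,1)$ and $\tau=(3,3)$. Then $q_{\alpha\delta}=0$, $q_{\tau\delta}=cd$ and $W_{\alpha,\tau\delta}=q_eu_e-b|t_3|$. Since $\mu(\sigma)\,cd\,b^2t_3^2\le J$, we obtain (7). ∎

### C.3 Increments entering a point are nearly equal

Lemma 2 is uninformative when $h$ is close to $1$. The next estimate is needed for that case. Define
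$$
V_\tau:=\sum_{\gamma,\delta\prec\tau}q_{\gamma\tau}q_{\delta\tau}\,|u_{\gamma\tau}-u_{\delta\tau}|.
$$

**Lemma 3 (Nearly equal increments).** $\mathbb E\sum_\tau V_\tau^2/\nu_\tau^2\lesssim\mathcal S\log n$.

*Proof.* All points in the inner sums precede $\tau$. Abbreviate $q_\gamma:=q_{\gamma\tau}$ and $u_\gamma:=u_{\gamma\tau}$, and omit points with $q_\gamma=0$. Write $\gamma<\delta$ for the order of rows, and let $k_\gamma:=1+\sum_{\beta<\gamma}q_\beta$. Comparison with an integral gives $\sum_\gamma q_\gamma/k_\gamma\le2\log n$. By Cauchy–Schwarz,
$$
V_\tau^2\lesssim\nu_\tau\log n\sum_{\gamma<\delta}q_\gamma q_\delta k_\gamma(u_\gamma-u_\delta)^2.
$$
It remains to bound each of the following by $O(\mathcal S)$:
$$
\Sigma_2:=\mathbb E\sum_\tau\frac1{\nu_\tau}\sum_{\gamma<\delta}q_\gamma q_\delta(u_\gamma-u_\delta)^2,\qquad
\Sigma_3:=\mathbb E\sum_\tau\frac1{\nu_\tau}\sum_{\beta<\gamma<\delta}q_\beta q_\gamma q_\delta(u_\gamma-u_\delta)^2.
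$$

Let $\eta_{\gamma\delta}:=|\xi_0|+|\xi_3|+|\xi_4|$ in the block of $\gamma,\delta,\tau$. The state is $123$ or $213$, and in both cases $\mu(\sigma)q_\gamma q_\delta=\mu_0abcd^2$. Thus Proposition 1 gives
$$
\mathbb E\sum_\tau\sum_{\gamma<\delta}q_\gamma q_\delta\,\eta_{\gamma\delta}^2\lesssim\mathcal S.\tag{8}
$$
The identity $y_k=y+\xi_k$ has two consequences.

- **(F1)** If $\gamma,\delta$ are inverted, then $|u_\gamma-u_\delta|\le\eta_{\gamma\delta}$.
- **(F2)** If $\beta\prec\delta$ and $\beta'$ is either point created by swapping them, then $|u_{\beta'}(\sigma^{\beta\delta})-u_\delta(\sigma)|\le\eta_{\beta\delta}$.

By (F1), (8) and $\sum_\beta q_\beta\le\nu_\tau$, inverted pairs $\gamma,\delta$ contribute $O(\mathcal S)$ to both sums. Assume from now on that $\gamma\prec\delta$.

**Step A (the sum $\Sigma_2$).** In the block of $\gamma,\delta,\tau$, we have $u_\gamma=|z|$, $u_\delta=|y|$ and $q_\gamma=abcd$. Hence $|u_\gamma-u_\delta|\le|x|+\eta_{\gamma\delta}$. Also,
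$$
|1-b-c+abc|=|(1-b)(1-c)-(1-a)bc|\le1-q_\gamma.
$$
Write $|x|=q_\gamma|x|+(1-q_\gamma)|x|$ and apply (6) to the first term:
$$
|x|\le|W_{\tau,\gamma\delta}|+\eta_{\gamma\delta}+(1-q_\gamma)(|x|+|y|)\le|W_{\tau,\gamma\delta}|+2\eta_{\gamma\delta}+(1-q_\gamma)u_\gamma.
$$
The three terms are controlled by (5), (8) and Proposition 1, respectively. For the last one, we use $\sum_\delta q_\delta\le\nu_\tau$.

**Step B (the sum $\Sigma_3$).** If $\beta$ is inverted with $\delta$, then it is also inverted with $\gamma$. By (F1), $|u_\gamma-u_\delta|\le\eta_{\beta\gamma}+\eta_{\beta\delta}$, and (8) applies after summing over the remaining point.

Otherwise $\beta\prec\delta$. Let $\sigma':=\sigma^{\beta\delta}$, with new points $\beta',\delta'$, where $\beta'$ has the row of $\beta$ and the column of $\delta$. Then $\beta'$ is inverted with $\gamma$. By (F1) and (F2),
$$
|u_\gamma(\sigma)-u_\delta(\sigma)|\le|\nabla_{\beta\delta}\nabla_{\gamma\tau}f|+\eta_{\beta'\gamma}(\sigma')+\eta_{\beta\delta}(\sigma).
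$$
The first term contributes $O(\mathbb EH)$, because $q_\beta q_\delta\le q_{\beta\delta}$ by (4). The third is controlled by (8). For the second, (4) gives $\mu(\sigma)q_\beta q_\delta=\mu(\sigma')q_{\beta'}q_{\delta'}$, and $\nu_\tau$ changes by at most a factor $3$. Change variables to $\sigma'$, sum over $\delta'$ and apply (8). ∎

### C.4 Reduction to short pairs

Let $\mathcal E_{\rm short}$ and $\mathcal E_{\rm long}$ be the contributions of short and long pairs to $\mathcal E$.

**Lemma 4 (Long pairs).** $\mathcal E_{\rm long}\lesssim\mathcal E_{\rm short}+\mathcal S$.

*Proof.* Let $e=\{\alpha,\tau\}$ be long in $\sigma$. At least $\ell(e)/2-1$ points have their row or column strictly between those of $\alpha$ and $\tau$. Each is central or a side point. A central point $\delta$ has $q_{\alpha\delta}\ge q_e$, so there are at most $4\nu_\alpha/3$ of them. Hence there are at least $\ell(e)/4$ side points.

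Take a side point and sort it with the endpoint with which it is inverted. Up to symmetry, this endpoint is $\alpha$, and the move leads from state $213$ to a state $\sigma'$ of type $123$, with points $\gamma\prec\alpha'\prec\tau$. The pair $e':=\{\alpha',\tau\}$ satisfies $q_{e'}\ge q_e$ and $\ell(e')<\ell(e)$. Since $y_k=y+\xi_k$,
$$
\mu(\sigma)q_eu_e(\sigma)^2\le2q_{\gamma\alpha'}\,\mu(\sigma')q_{e'}u_{e'}(\sigma')^2+2J.
$$
Average over side points and sum over long pairs. This gives
$$
\mathcal E_{\rm long}\le C\mathcal S+8\,\mathbb E\sum_{e'\text{ strong}}\Lambda_{e'}\,q_{e'}u_{e'}^2,
$$
where $\Lambda_{e'}(\sigma')$ is the sum of $q_{\gamma\alpha'}/\ell(e)$ over all long $(\sigma,e)$ leading to $(\sigma',e')$.

These fall into four families, according to which endpoint of $e'$ was moved and whether it kept its row or its column. By symmetry, consider the family in which $\gamma\prec\alpha'$ and $\alpha$ has the row of $\gamma$ and the column of $\alpha'$. Each $\gamma$ occurs at most once.

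If $e'$ is long, then $\ell(e)>\ell(e')>64\nu_{\alpha'}$, so the family contributes at most $1/64$.

For general $e'$, fix $\gamma$ in the family and consider the points $\beta\prec\alpha'$ of $\sigma'$. At most $\ell(e)$ of them have a row at least that of $\gamma$. The others satisfy $\beta\prec\alpha$, and TP2 gives $q_{\beta\alpha'}\le q_{\beta\alpha}$. Therefore
$$
\sum_{\beta\prec\alpha'}q_{\beta\alpha'}\le\ell(e)+\nu_\alpha(\sigma)\le2\ell(e),
$$
so the family contributes at most $2$.

Together, $\mathcal E_{\rm long}\le C\mathcal S+64\,\mathcal E_{\rm short}+\frac12\mathcal E_{\rm long}$. ∎

## D Proofs

### D.1 Proof of Theorem 1

**Step A (the Dirichlet form).** We prove that
$$
\langle f,Lf\rangle\lesssim\log n\,\|Lf\|^2.\tag{9}
$$
Pairs that are not strong contribute $O(\mathcal S)$ by Proposition 1. By Lemma 4, it remains to treat short pairs $e=\{\alpha\prec\tau\}$. Define
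$$
r:=\sum_{\delta\notin e}(q_{\alpha\delta}+q_{\tau\delta}),\qquad
m^-:=\sum_{\delta\prec\alpha}q_{\delta\alpha}h(e,\delta),\qquad
m^+:=\sum_{\delta\succ\tau}q_{\tau\delta}h(e,\delta).
$$

*Case 1: $r\le1/2$.* Each $\alpha$ belongs to at most one such pair. We have $q_eu_e\le O_\alpha\le|D_\alpha|+I_\alpha$. By Cauchy–Schwarz,
$$
I_\alpha^2\le\tfrac12\sum_{\delta\prec\alpha}q_{\delta\alpha}u_{\delta\alpha}^2\le\sum_{\delta\prec\alpha}q_{\delta\alpha}(1-q_{\delta\alpha})u_{\delta\alpha}^2.
$$
These pairs contribute $O(\mathcal S)$ by Proposition 1.

*Case 2: $r>1/2$ and $m^-,m^+\le r/16$.* We use $(1-h)^2\ge1-2h$, together with $q_{\delta\tau}\le q_{\delta\alpha}$ for $\delta\prec\alpha$ and its mirror image. This gives
$$
\sum_{\delta\notin e}(q_{\alpha\delta}+q_{\tau\delta})(1-h(e,\delta))^2\ge r-4m^--4m^+\ge r/2.
$$
Since $\nu_\alpha+\nu_\tau\le4+r\le9r$, these pairs contribute $O(\mathcal S\log n)$ by Lemma 2.

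*Case 3: $r>1/2$ and $m^->r/16$.* Here $\nu_\alpha\le2+r\le80m^-$. Put $N_e:=\sum_{\delta\prec\alpha}q_{\delta\alpha}h(e,\delta)u_{\delta\alpha}$. By the triangle inequality,
$$
m^-I_\alpha=\sum_{\delta,\gamma\prec\alpha}q_{\delta\alpha}h(e,\delta)\,q_{\gamma\alpha}u_{\gamma\alpha}\le\nu_\alpha N_e+V_\alpha.
$$
Let $O'_\alpha$ be the sum of $q_eu_e$ over the pairs of this case with first point $\alpha$. For each such pair,
$$
O'_\alpha\le I_\alpha+|D_\alpha|\lesssim N_e+V_\alpha/\nu_\alpha+|D_\alpha|.
$$
Multiply by $q_eu_e$, sum over these pairs, and absorb the terms linear in $O'_\alpha$:
$$
\sum_eq_eu_e^2\lesssim(O'_\alpha)^2\lesssim\sum_eq_eu_eN_e+V_\alpha^2/\nu_\alpha^2+D_\alpha^2.
$$
Now sum over $\alpha$ and take expectations. The first term on the right is at most $\sum_{\rm blocks}\mu_0ad\,h|xy|$. By Proposition 1 and Lemma 3, the total is $O(\mathcal S\log n)$.

The case $r>1/2$ and $m^+>r/16$ is symmetric, so (9) holds.

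**Step B (item (i)).** Applying (9) to eigenfunctions of $L$ gives $\operatorname{Var}f\lesssim\mathcal E\log n$. The claim follows from
$$
\langle f,(I-P_1)f\rangle=\binom n2^{-1}\mathbb E\sum_e\frac{q_e}{1+q_e}u_e^2\ge\frac{\mathcal E}{n^2}.
$$

**Step C (item (ii)).** Let $\mathcal M$ be the random set of pairs used in one round. It contains a given pair with probability $p\in\{1/n,1/(n-1)\}$, and two given disjoint pairs with probability $O(p^2)$. Let $\Pi_{\mathcal M}$ be the projection that updates these pairs, and let $L_{\mathcal M}:=\sum_{e\in\mathcal M}L_e$. Then $P_\parallel=\mathbb E_{\mathcal M}\Pi_{\mathcal M}$ and $\Pi_{\mathcal M}L_{\mathcal M}=0$.

Given a centered $g$, solve $Lf=g$. By (1), (9) and Proposition 1,
$$
\mathbb E_{\mathcal M}\|L_{\mathcal M}f\|^2\lesssim p\,\mathcal E+p^2\,\mathbb EH\lesssim p\log n\,\|g\|^2.
$$
Therefore
$$
p\|g\|^2=\mathbb E_{\mathcal M}\big\langle(I-\Pi_{\mathcal M})g,\,L_{\mathcal M}f\big\rangle\lesssim\langle g,(I-P_\parallel)g\rangle^{1/2}\,(p\log n)^{1/2}\,\|g\|.
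$$
Rearranging gives $t_{\rm rel}(P_\parallel)\lesssim n\log n$.

**Step D (item (iii)).** Let $A$ be the identity matrix with its leading $2\times2$ submatrix replaced by ones. This matrix is TP2, and $\Omega$ has two states. The state is redrawn from $\mu$ when the first two rows are updated, and is unchanged otherwise. The relaxation times are thus $\binom n2$ and $1/p\ge n-1$. ∎

### D.2 Proof of Theorem 2

For a reversible positive semidefinite kernel, the standard spectral estimate [16, Chapter 12] states that
$$
\|P^T(\sigma,\cdot)-\mu\|_{\rm TV}\le\tfrac12\,\mu(\sigma)^{-1/2}e^{-T/t_{\rm rel}(P)}.\tag{10}
$$

**Part (a).** The identity maximizes $w$, so $\mu(\sigma_0)\ge e^{-\Phi(\sigma_0)}/n!$. Combine this with (10) and Theorem 1.

**Part (b).** Replace the hub by a draw $\sigma$ from $\mu$. The resulting error is bounded by (10) at $\sigma_0$. Given $\sigma$, the joint law of the copies differs from $\mu^{\otimes M}$ by at most $M$ times the bound (10) at $\sigma$. Since $\sum_\sigma\mu(\sigma)^{1/2}\le\sqrt{n!}$, the total error is at most
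$$
\tfrac12\sqrt{n!}\,\big(e^{\Phi(\sigma_0)/2}+M\big)\,e^{-T/t_{\rm rel}(P_\parallel)}.
$$
By Theorem 1(ii), this is at most $\varepsilon$ for the stated $T$. ∎
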